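# A Short Proof of Generalized Labeled Multi-Bernoulli Conjugacy for the Standard Multi-Target Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—A multi-target filter infers how many targets are present, and in which states, from measurements of unknown origin. Vo and Vo showed that generalized labeled multi-Bernoulli (GLMB) densities are closed under Bayes prediction and update for the standard model. We give a short, self-contained proof of their theorem, including the explicit weights and track densities. We assume that targets move and are detected independently, that each yields at most one measurement, that births form an independent GLMB with new labels, and that clutter is independent and has a density. Prediction and update then follow from one factorization, the single-target Bayes rule applied once per label. Data association enters only as a permutation of coordinates. The proof needs no multi-target transition density, multi-target likelihood, generating functional or count of associations. The usual likelihood formula is a corollary.**

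***Index Terms*—Random sets, Conjugate prior, Labeled multi-Bernoulli, Conditional independence, Tracking**

## I. INTRODUCTION

This paper concerns the exact Bayes recursion for an unknown number of targets observed with missed detections and clutter. Vo and Vo introduced the GLMB family of random finite sets (RFSs) in [1] and stated that the recursion preserves it. Proofs appear in [2] and [3, Ch. 15]. They rest on three preliminary results:

- the multi-target transition density, obtained by combining a labeled multi-Bernoulli density for the survivors with a birth density;
- the multi-target likelihood [4], obtained by differentiating a generating functional and rewriting a sum over partitions as a sum over association maps (see [5, Sec. VIII]);
- a formula for set integrals of labeled products [2, Lemma 3], used to evaluate the prediction integral and the Bayes denominator.

Other derivations are known. Mahler works with generating functionals in [6], and the abstract of [7] refers to a cleaner derivation of that kind. García-Fernández *et al.* [8] avoid functionals. They rewrite the likelihood in two ways, prove conjugacy for Poisson multi-Bernoulli mixtures, and specialize to labeled targets. The multi-scan recursion of [9] avoids marginalization, but also starts from the transition density and the likelihood.

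Here we argue directly from the model. A GLMB describes targets whose states are independent once a discrete variable is known. If we are also told which measurement each target produced, the states remain independent. Given the observed set, that extra information is discrete. The posterior is therefore a GLMB. To find its weights we write each set as a sorted list, so that merging detections with clutter merely permutes coordinates.

Once the three results above are granted, the update in [2] is already a brief matter of multiplying and normalizing, and our one lemma uses the same algebra. The simplification is that this algebra now carries the whole proof, for prediction as well as update. The first two results are no longer needed, and the third is replaced by the sorting observation.

The ideas have precedents. Conditioning on associations is the basis of Reid's multiple hypothesis tracker [10], whose relation to RFS filtering is studied in [11] and [5]. The probabilistic reading of GLMB weights appears in [12], and vectors indexed by ordered labels appear in [13]. The analogy between survival and detection is used in [8, Sec. III-D], following [4]. Sorting is an elementary device for symmetric point process densities, for which see [14]. Conjugacy under arbitrary clutter is known for Poisson multi-Bernoulli mixtures [15]. Our contribution is the short argument assembled from these ideas.

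## II. BACKGROUND

The state space $\mathbb X$ and observation space $\mathbb Z$ are Borel subsets of Euclidean spaces. Densities refer to Lebesgue measure for continuous variables and to counting measure for discrete ones, and are identified when equal almost everywhere. All integrands are measurable and nonnegative, so sums and integrals may be interchanged. We write $\langle u,v\rangle=\int u(x)v(x)dx$ and $u^X=\prod_{x\in X}u(x)$, with $u^\emptyset=1$ and $0\cdot\infty=0$. When a single-target normalizing constant is $0$ or $\infty$, the normalized function is taken to be any fixed probability density.

### A. Random Finite Sets

The density of an RFS on $\mathbb Z$ is defined relative to the set integral [4]. Order $\mathbb Z$ lexicographically. Apart from the null set of ties, $\mathbb Z^n$ consists of $n!$ permuted copies of the region $z_1<\dots<z_n$. Hence

$$
\int u(Z)\,\delta Z\triangleq\sum_{n\ge0}\frac1{n!}\int_{\mathbb Z^n}u(\{z_1,\dots,z_n\})\,dz_{1:n}
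=\sum_{n\ge0}\int_{z_1<\dots<z_n}u(\{z_1,\dots,z_n\})\,dz_{1:n}. \tag{1}
$$

Thus *the density of an RFS is the ordinary density of its sorted list*.

### B. Multi-Target Bayes Filter

We treat one cycle of the filter and omit time indices. Suppose the multi-target state $\tilde X$ has density $\tilde\pi$. The prediction step computes the marginal density of the next state, which is the value of the Chapman–Kolmogorov integral. The update step computes the conditional density of $\tilde X$ given the observed set $Z$. In terms of the likelihood $\tilde g$, the latter is

$$
\tilde\pi(\tilde X|Z)=\frac{\tilde g(Z|\tilde X)\,\tilde\pi(\tilde X)}{\int\tilde g(Z|\tilde X')\,\tilde\pi(\tilde X')\,\delta\tilde X'}. \tag{2}
$$

## III. GENERALIZED LABELED MULTI-BERNOULLI RFS

### A. Labeled RFS

**Definition** [1]: Let $\mathbb L$ be countable. A labeled RFS is an RFS on $\mathbb X\times\mathbb L$ in which no two points share a label. We write $\mathcal L(\tilde X)$ for the label set of $\tilde X$, and $\Delta(\tilde X)$ for the indicator that its labels are distinct.

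A realization $\tilde X=\{(x_\ell,\ell):\ell\in L\}$ amounts to a finite set $L\subseteq\mathbb L$ and a vector $x_L=(x_\ell)_{\ell\in L}$. The set integral on $\mathbb X\times\mathbb L$ also sums over tuples of labels. The $n!$ orderings of $n$ distinct labels contribute equally, so, as in (1),

$$
\int\Delta(\tilde X)u(\tilde X)\,\delta\tilde X=\sum_{L}\int u(\{(x_\ell,\ell):\ell\in L\})\,dx_L. \tag{3}
$$

Thus *the density of a labeled RFS is the ordinary density of $(L,x_L)$*. Sums over label sets always run over finite sets.

### B. Generalized Labeled Multi-Bernoulli RFS

**Definition** [1]: A GLMB with parameters $(w^{(c)},\tilde p^{(c)})$, indexed by a countable set $\mathbb C$, is a labeled RFS with density

$$
\tilde\pi(\tilde X)=\Delta(\tilde X)\sum_{c\in\mathbb C}w^{(c)}(\mathcal L(\tilde X))\,[\tilde p^{(c)}]^{\tilde X}, \tag{4}
$$

where each $\tilde p^{(c)}(\cdot,\ell)$ is a probability density, $w^{(c)}\geq 0$, and $\sum_{c,L}w^{(c)}(L)=1$.

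**Remark:** By (3), a labeled RFS has density (4) exactly when its law is produced by the following procedure.

> $(\star)$ Draw $(c,L)$ with probability $w^{(c)}(L)$. Then draw the states $x_\ell$, $\ell\in L$, independently with densities $\tilde p^{(c)}(\cdot,\ell)$.

**Example:** The labeled Poisson RFS used for births in [1] has an intensity $\gamma$ and labels $\alpha_1,\alpha_2,\dots$. It is the case of $(\star)$ with a single index $c$, label set $\{\alpha_1,\dots,\alpha_n\}$ for a Poisson number $n$ of mean $\langle\gamma,1\rangle$, and state density $\gamma/\langle\gamma,1\rangle$.

Now let each target produce an *output*. This is either a point (a next state or a measurement) or the symbol $\dagger$, meaning that nothing is produced. We give $\dagger$ unit reference mass, so the value of a density at $\dagger$ is a probability. For an output density $h(y|x,\ell)$, the single-target Bayes rule defines

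$$
\eta^{(c)}(y,\ell)=\langle\tilde p^{(c)}(\cdot,\ell),h(y|\cdot,\ell)\rangle,\qquad
\tilde p^{(c)}(x,\ell|y)=\frac{\tilde p^{(c)}(x,\ell)\,h(y|x,\ell)}{\eta^{(c)}(y,\ell)}. \tag{5}
$$

**Lemma:** Draw $(c,L,x_L)$ by $(\star)$, and then draw the outputs $y_\ell$, $\ell\in L$, independently with densities $h(\cdot|x_\ell,\ell)$. Then

(i) $(c,L,y_L)$ has density $w^{(c)}(L)\prod_{\ell\in L}\eta^{(c)}(y_\ell,\ell)$;

(ii) given $(c,L,y_L)$, the states are independent with densities $\tilde p^{(c)}(\cdot,\ell|y_\ell)$.

*Proof:* The joint density of $(c,L,x_L,y_L)$ is

$$
w^{(c)}(L)\prod_{\ell\in L}\tilde p^{(c)}(x_\ell,\ell)\,h(y_\ell|x_\ell,\ell)
=\Big[w^{(c)}(L)\prod_{\ell\in L}\eta^{(c)}(y_\ell,\ell)\Big]\prod_{\ell\in L}\tilde p^{(c)}(x_\ell,\ell|y_\ell). \tag{6}
$$

The bracket is the integral of the left side over $x_L$, which proves (i) and shows that the bracket is finite almost everywhere. Where it is positive and finite, the equality follows from (5). Where it is zero, both sides vanish for almost every $x_L$. The last product is therefore the conditional density, which proves (ii). ∎

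## IV. CLOSED FORM BAYES MULTI-TARGET RECURSION

We apply the lemma twice, with next states and then measurements as the outputs.

### A. Multi-Target Prediction

Independently of the others, a target $(x',\ell)$ survives with probability $p_S(x',\ell)$. If it survives, it keeps its label and moves to a state with density $f(\cdot|x',\ell)$. The births are independent of all this. They form a GLMB with parameters $(w_B^{(b)},\tilde p_B^{(b)})$ on a label space $\mathbb B$ disjoint from $\mathbb L$.

**Proposition 1:** Under this model and the prior (4), the survivors form a GLMB with parameters

$$
w_S^{(c)}(S)=[K_S^{(c)}]^{S}\sum_{L\supseteq S}w^{(c)}(L)\,[q_S^{(c)}]^{L-S},\qquad
\tilde p_S^{(c)}(x,\ell)=\frac{\langle f(x|\cdot,\ell),\,p_S(\cdot,\ell)\tilde p^{(c)}(\cdot,\ell)\rangle}{K_S^{(c)}(\ell)},
$$

where $K_S^{(c)}(\ell)=\langle p_S(\cdot,\ell),\tilde p^{(c)}(\cdot,\ell)\rangle$ and $q_S^{(c)}=1-K_S^{(c)}$. The predicted state, survivors and births together, is a GLMB with parameters

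$$
w_+^{(c,b)}(J)=w_S^{(c)}(J\cap\mathbb L)\,w_B^{(b)}(J\cap\mathbb B),\qquad
\tilde p_+^{(c,b)}(\cdot,\ell)=\begin{cases}\tilde p_S^{(c)}(\cdot,\ell),&\ell\in\mathbb L,\\ \tilde p_B^{(b)}(\cdot,\ell),&\ell\in\mathbb B.\end{cases}
$$

*Proof:* Let $y_\ell$ be the next state of target $\ell$, or $\dagger$ if it dies. Then $h(x|x',\ell)=p_S(x',\ell)f(x|x',\ell)$ and $h(\dagger|x',\ell)=1-p_S(x',\ell)$, so

$$
\eta^{(c)}(x,\ell)=K_S^{(c)}(\ell)\,\tilde p_S^{(c)}(x,\ell),\qquad \eta^{(c)}(\dagger,\ell)=q_S^{(c)}(\ell).
$$

Let $S=\{\ell\in L:y_\ell\ne\dagger\}$. By part (i) of the lemma, $(c,L,S,y_S)$ has density

$$
w^{(c)}(L)\,[q_S^{(c)}]^{L-S}\,[K_S^{(c)}]^{S}\prod_{\ell\in S}\tilde p_S^{(c)}(y_\ell,\ell).
$$

Summing over $L\supseteq S$ shows that $(c,S,y_S)$ follows $(\star)$ with the stated parameters. The births follow an independent run of $(\star)$, and the combined label set $J$ determines its two parts $J\cap\mathbb L$ and $J\cap\mathbb B$. The two runs together are therefore one run with index $(c,b)$ and the stated parameters. ∎

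**Remark:** For $q_S^{(c)}>0$, writing $[K_S^{(c)}]^S[q_S^{(c)}]^{L-S}$ as $[q_S^{(c)}]^L[K_S^{(c)}/q_S^{(c)}]^S$ gives the expression in [1, Sec. IV-A].

### B. Multi-Target Bayes Update

Independently of the others, a target $(x,\ell)$ is detected with probability $p_D(x,\ell)$, in which case it yields one measurement with density $g(\cdot|x,\ell)$. Its output density is now

$$
h(z|x,\ell)=p_D(x,\ell)\,g(z|x,\ell),\qquad h(\dagger|x,\ell)=q_D(x,\ell)\triangleq1-p_D(x,\ell),
$$

and (5) refers to this $h$. The false alarms form an RFS $F$ with density $\pi_F$, independent of the targets and their outputs. We observe the union $Z$ of the detections and $F$.

Write $Z=\{z_1<\dots<z_m\}$ and put $z_0=\dagger$. An *association map* is a function $\theta:\mathbb L\to\{0,\dots,m\}$ that takes each positive value at most once. There are countably many such maps. Let $\Theta(L)$ consist of those that vanish outside $L$, and let $Z_\theta=\{z_{\theta(\ell)}:\theta(\ell)>0\}$.

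**Proposition 2:** Under this model and the prior (4), the posterior is, with probability one, the GLMB with index $(c,\theta)$ and parameters

$$
\tilde p^{(c,\theta)}(x,\ell|Z)=\tilde p^{(c)}(x,\ell|z_{\theta(\ell)}),\qquad
\tilde w^{(c,\theta)}(L|Z)=\frac{a^{(c,\theta)}(L,Z)}{N(Z)}, \tag{7}
$$

where $N(Z)=\sum_{c,\theta,L}a^{(c,\theta)}(L,Z)$ and

$$
a^{(c,\theta)}(L,Z)=1_{\Theta(L)}(\theta)\,\pi_F(Z-Z_\theta)\,w^{(c)}(L)\prod_{\ell\in L}\eta^{(c)}(z_{\theta(\ell)},\ell). \tag{8}
$$

*Proof:* Ties have Lebesgue measure zero, so the detections and false alarms are almost surely distinct points. For each $L$, the relations

$$
y_\ell=z_{\theta(\ell)}\quad(\ell\in L),\qquad F=Z-Z_\theta \tag{9}
$$

define a bijection between pairs $(y_L,F)$ without ties and pairs $(Z,\theta)$ with $\theta\in\Theta(L)$. Indeed, $Z$ is found by pooling and sorting the points, and $\theta(\ell)$ is the rank of $y_\ell$, or $0$ if $y_\ell=\dagger$.

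Conditioning on $(c,L,\theta,Z)$ is thus the same as conditioning on $(c,L,y_L,F)$. Since $F$ is independent of $(c,L,x_L,y_L)$, part (ii) of the lemma shows that the states are then independent with densities $\tilde p^{(c)}(\cdot,\ell|z_{\theta(\ell)})$. Given $Z$, the targets therefore follow $(\star)$ with index $(c,\theta)$ and weights $\Pr(c,\theta,L\,|\,Z)$. This proves conjugacy.

It remains to read off the weights. By part (i) and (1), the variables $(c,L,y_L)$ and the sorted list of $F$ have joint density $\pi_F(F)\,w^{(c)}(L)\prod_{\ell\in L}\eta^{(c)}(y_\ell,\ell)$. For fixed $L$, $m$ and $\theta$, the map (9) is a fixed permutation of the $m$ points, so it preserves Lebesgue measure. Hence (8) is the joint density of $(c,\theta,L,Z)$, and $N$ is the density of $Z$. In particular $0<N(Z)<\infty$ almost surely, and dividing by it gives (7). ∎

By induction, Propositions 1 and 2 show that a GLMB initial prior leads to GLMB predicted and updated densities at every time. We finish by recovering the formulation in [1], which uses the quotient (2).

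**Corollary:** The likelihood of the measurement model is

$$
\tilde g(Z|\tilde X)=\sum_{\theta\in\Theta(\mathcal L(\tilde X))}\pi_F(Z-Z_\theta)\prod_{(x,\ell)\in\tilde X}h(z_{\theta(\ell)}|x,\ell). \tag{10}
$$

With this likelihood and the prior (4), the quotient (2) is the GLMB (7) for *every* $Z$ at which its denominator is positive and finite.

*Proof:* Given $\tilde X$, the pair $(y_L,F)$ has density $\pi_F(F)\prod_{\ell\in L}h(y_\ell|x_\ell,\ell)$. Changing variables by (9) and summing over $\theta$ gives (10).

Next, put $y_\ell=z_{\theta(\ell)}$ in (6), multiply by $\pi_F(Z-Z_\theta)$, and sum over $c$ and $\theta\in\Theta(L)$. The left side becomes $\tilde g(Z|\tilde X)\tilde\pi(\tilde X)$, whose set integral is $N(Z)$ by (3) and (5). If $0<N(Z)<\infty$, every bracket with a nonzero multiplier is finite. So (6) applies to those terms, and the right side is $N(Z)$ times the GLMB (7). ∎

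**Remark:** In [1] the clutter is Poisson, so $\pi_F(F)=e^{-\langle\kappa,1\rangle}\kappa^F$. The formulas there presuppose $q_D>0$ and $\kappa>0$ on $Z$. Set $\kappa(\dagger)=1$. The function $\psi_Z$ of [1] is then given by

$$
q_D(x,\ell)\,\psi_Z(x,\ell;\theta)=\frac{h(z_{\theta(\ell)}|x,\ell)}{\kappa(z_{\theta(\ell)})}.
$$

For $\theta\in\Theta(L)$ we have $\pi_F(Z-Z_\theta)=e^{-\langle\kappa,1\rangle}\kappa^Z/\prod_{\ell\in L}\kappa(z_{\theta(\ell)})$. Thus (10) becomes $e^{-\langle\kappa,1\rangle}\kappa^Zq_D^{\tilde X}\sum_\theta[\psi_Z(\cdot;\theta)]^{\tilde X}$, and (7) becomes

$$
\tilde w^{(c,\theta)}(L|Z)\propto 1_{\Theta(L)}(\theta)\,w^{(c)}(L)\,[K_D^{(c,\theta)}(\cdot|Z)]^L,\qquad
\tilde p^{(c,\theta)}(x,\ell|Z)=\frac{\tilde p^{(c)}(x,\ell)\,q_D(x,\ell)\,\psi_Z(x,\ell;\theta)}{K_D^{(c,\theta)}(\ell|Z)},
$$

where

$$
K_D^{(c,\theta)}(\ell|Z)=\frac{\eta^{(c)}(z_{\theta(\ell)},\ell)}{\kappa(z_{\theta(\ell)})}=\langle\tilde p^{(c)}(\cdot,\ell)\,q_D(\cdot,\ell),\psi_Z(\cdot,\ell;\theta)\rangle.
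$$

These are the likelihood and the posterior of [1, Sec. IV-B]. Formulas (7) and (8) need neither positivity assumption.

## V. DEMONSTRATION

A small example shows how (9) accounts for the associations without combinatorial factors. Suppose exactly one target is present, with label $\ell$ and prior $\mathcal N(\cdot;\mu,P)$. Let $p_D$ be constant, let $g(z|x)=\mathcal N(z;Hx,R)$, and let the clutter be Poisson with intensity $\kappa$ and mean $\lambda=\langle\kappa,1\rangle$. Then $\eta(\dagger)=q_D$ and $\eta(z)=p_D\,\mathcal N(z;H\mu,HPH^T+R)$. For $Z=\{z_1<z_2\}$, Proposition 2 gives three components.

| $\theta(\ell)$ | Output $y_\ell$ | Clutter $F$ | Unnormalized weight (8) | Track density |
|---|---|---|---|---|
| $0$ | $\dagger$ | $\{z_1,z_2\}$ | $e^{-\lambda}\kappa(z_1)\kappa(z_2)\,q_D$ | the prior |
| $1$ | $z_1$ | $\{z_2\}$ | $e^{-\lambda}\kappa(z_2)\,\eta(z_1)$ | Kalman update with $z_1$ |
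| $2$ | $z_2$ | $\{z_1\}$ | $e^{-\lambda}\kappa(z_1)\,\eta(z_2)$ | Kalman update with $z_2$ |

The second row covers the case in which the detection precedes the false alarm, and the third the case in which it follows. Together they cover each pair of distinct points exactly once. Integrating the three weights over $z_1<z_2$ therefore gives

$$
q_D\,e^{-\lambda}\frac{\lambda^2}{2}+p_D\,e^{-\lambda}\lambda .
$$

This is $\Pr(|Z|=2)$, since two measurements arise either from a miss and two false alarms or from a detection and one false alarm.

## VI. CONCLUSION

For the motion and measurement models of Section IV, the closure theorem of Vo and Vo follows from the single factorization (6). When the outputs are next states, its first factor gives the prediction. When they are measurements, its second factor gives conjugacy and its first gives the posterior weights. The only multi-target ingredient is that pooling and sorting points preserves volume once their origins are recorded.
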